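# Averaging Over Anonymous Digraphs With Positive Weights: The Optimal Time Is $N^{\Theta(\sqrt N)}$, and Weight-Balancing Does Not Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to average over a digraph is to run a linear recursion on nonnegative weights, which anonymous nodes tune by broadcast communications without looking at the data. The tuning usually aims at balancing the graph. This paper determines how fast the best tuning can be on digraphs with at most $N$ nodes. It is proved that every scalar recursion that conserves the sum of the states, as weight-balancing and push-sum do, needs $N^{\Omega(N)}$ timeslots in the worst case. A consensus iteration is then proposed that gives up conservation and reaches any fixed accuracy in $N^{O(\sqrt N)}$ timeslots, with one scalar state per node and even with one bit per timeslot. This order is shown to be optimal among all linear protocols with nonnegative coefficients, whatever their memory and data rate.

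**Index Terms:** Average consensus, weight-balancing, directed graph, anonymous networks, convergence time.

## I. Introduction

Lee, Michelusi and Scutari [1] solve average consensus over a digraph with two layers. In the first, identical nodes broadcast a few bits per timeslot and adjust the edge weights until the graph is balanced. In the second, a linear recursion averages the data using the current weights. The first layer never reads the data, and it sends the same signal to all out-neighbors. It gives all the out-edges of a node the same weight, and the rates in [1] involve constants that can be exponential in the size of the network.

This raises a question about the architecture itself. *If the first layer may compute any nonnegative, time-varying weights, is balancing the right goal, and how fast can the second layer be made?* We show that balancing is not the right goal, and we find the optimal worst-case time up to a constant factor in the exponent.

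### A. Related works

**Weight-balancing and push-sum.** Distributed balancing rules appear in [1]–[4]. Push-sum [5], [6] leaves the graph unbalanced and corrects the bias by a ratio. It needs at most $N^{O(N)}$ timeslots, which is the best worst-case guarantee we know for the two-layer architecture (see Table I).

**Lower bounds.** Quadratic lower bounds for broad classes of scalar recursions are proved in [7], [8]. Exponential ones are known for particular rules, such as equal-neighbor weights on digraphs [9]. These results do not rule out a polynomial-time protocol with more memory or better weights.

**Computation in anonymous networks.** Graph coverings and fibrations describe what identical nodes can learn [10], [11]. Deterministic broadcast averaging requires some knowledge of out-degrees [12], and such knowledge suffices [13], [14]. With large messages, protocols that inspect the data need only $O(N)$ rounds [14], and leaders allow termination in that time [15]. Private randomness also gives fast approximations [16]. These protocols are not linear recursions with data-independent weights, and our lower bounds do not apply to them.

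**Table I.** Optimal worst-case time for a fixed accuracy $\epsilon\le1/4$. The protocol families are defined in Section III-A.

| Protocols | Previous upper bound | This paper |
|---|---|---|
| Conservative | $N^{O(N)}$ | $N^{\Theta(N)}$ |
| Consensus iterations | $N^{O(N)}$ | $N^{\Theta(\sqrt N)}$ |
| Positive, any memory | $N^{O(N)}$ | $N^{\Theta(\sqrt N)}$ |

### B. Summary of the main contributions

**1) A subexponential consensus iteration.** We construct row-stochastic weights that reach accuracy $\epsilon$ in $(N\log(1/\epsilon))^{O(\sqrt N)}$ timeslots (T.3). Three ideas are used.

i) Push-sum is viewed as a random walk on classes of indistinguishable nodes. Its long stays in a set of classes are replaced by short recursive routines.

ii) A routine may be inaccurate, provided that the values it acts on have already been mixed. The use of calls with a reduced budget is inspired by Parys's algorithm for parity games [17].

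iii) A counting argument shows that a budget of $\sqrt{2N}$ is always enough.

**2) A matching lower bound.** Every positive protocol needs $N^{\Omega(\sqrt N)}$ timeslots (T.10). The proof embeds a combination lock, in the sense of Moore [18], in the wiring between indistinguishable nodes.

**3) The cost of conservation.** Every conservative protocol needs $N^{\Omega(N)}$ timeslots (T.11), however its weights are computed.

Section II fixes the notation, and Section III presents the model and the algorithm. Section IV analyzes the algorithm, Section V proves the lower bounds, and Section VI concludes. Auxiliary lemmas are proved in the appendices.

## II. Notation and Background

### A. Notation

The network is a fixed, strongly connected digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and no self-loops or parallel edges. An edge $(j,i)$ means that $i$ hears $j$. The in-neighbors of $i$ form the set $\mathcal N_i^-$, and its in- and out-degrees are $d_i^-$ and $d_i^+$. Node $i$ holds a value $y_i(0)\in[0,1]$, and $\bar y$ is the average of these values.

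A weak component is a connected component when directions are ignored. Logarithms are in base two. The prefixes L., P. and T. refer to lemmas, propositions and theorems.

### B. Basic graph-related definitions

**Definition 1 (Classes).** A partition $(F_u)_{u\in\mathcal C}$ of $\mathcal V$ is *equitable* if all nodes of $F_u$ have the same out-degree $d_u$, and all nodes of $F_v$ have the same number $r_{vu}$ of in-neighbors in $F_u$. We call the elements of $\mathcal C$ *classes* and write $q_u=|F_u|$. The *quotient* is the digraph on $\mathcal C$ with an edge $(u,v)$, possibly a loop, whenever $r_{vu}>0$.

The quotient is strongly connected. Counting the edges with tail in $F_u$ gives $q_ud_u=\sum_vq_vr_{vu}$. Hence

$$p(u,v)\triangleq\frac{q_vr_{vu}}{q_ud_u}\tag{1}$$

is a transition matrix, and $p(u,v)\ge n^{-2}$ on every edge of the quotient. We call this Markov chain the *natural walk* and denote its stationary law by $\pi$.

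For an edge $(u,v)$, let $\mathbf P_{vu}$ be the $q_v\times q_u$ row-stochastic matrix by which each node of $F_v$ averages its in-neighbors in $F_u$. For a walk $\omega=(u_0,\dots,u_t)$, let $\mathbf P_\omega=\mathbf P_{u_tu_{t-1}}\cdots\mathbf P_{u_1u_0}$, and let $p(\omega)$ be the product of its transition probabilities. Since every node of $F_u$ has $d_u$ out-neighbors, (1) gives

$$\sum_vp(u,v)\,\frac{\mathbf 1^\top\mathbf P_{vu}}{q_v}=\frac{\mathbf 1^\top}{q_u}.\tag{2}$$

## III. Summary of the Proposed Algorithm

### A. System model and problem formulation

The nodes know a bound $N\ge n$ and the target accuracy $\epsilon$.

**Definition 2 (Linear protocol).** A linear protocol has two layers.

The *weight layer* is one deterministic program, run by all nodes, with no access to the data. Node $i$ starts from $(N,\epsilon,d_i^-,d_i^+)$. In each timeslot it broadcasts one message of any size and reads the messages of its in-neighbors on numbered ports.

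The *data layer* is the recursion

$$\mathbf z_i(0)=\mathbf u_iy_i(0),\qquad\mathbf z_i(k+1)=\sum_{j\in\mathcal N_i^-\cup\{i\}}\mathbf W_{ij}(k)\mathbf z_j(k),\qquad y_i(k)=\mathbf c_i(k)^\top\mathbf z_i(k),\tag{3}$$

with outputs $y_i(k)$ for $k\ge1$. The states have any finite dimension. All coefficients are determined by the weight layer of node $i$, which identifies $j$ by its port.

A protocol is *positive* if all its coefficients are nonnegative. Two kinds of positive protocols, both with scalar states and $\mathbf u_i=1$, are of special interest.

- In a *consensus iteration*, $\mathbf W(k)=(W_{ij}(k))$ is row-stochastic and $c_i(k)=1$.
- In a *conservative* protocol, $\mathbf W(k)$ is column-stochastic on every strongly connected digraph with at most $N$ nodes.

Push-sum is conservative, since its denominators do not depend on the data. So is every recursion with doubly stochastic weights. So is the unquantized recursion of [1], when its step-sizes keep the diagonal of $\mathbf W(k)$ nonnegative.

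The *averaging time* $T(N,\epsilon)$ is the first timeslot from which $|y_i(k)-\bar y|\le\epsilon$ holds at all nodes, for all digraphs with $n\le N$, all port numberings and all initial values.

### B. Weights generated by a token

The nodes first find their classes. The following lemma is standard (cf. [11], [13], [14]).

**Lemma 1.** In $\mathcal O(N^4\log N)$ timeslots of one bit each, the nodes can agree on an equitable partition with numbered classes. Every node learns its own class, the classes of its in-neighbors, and all the numbers $d_u$, $r_{vu}$ and $q_u/n$.

*Proof:* See Appendix A.

The nodes thus know $p$ and $\pi$. They do not know the matrices $\mathbf P_{vu}$, and this is the whole difficulty.

We describe the weights by a fictitious token on the quotient. In a *move*, a token at $u$ crosses the edge $(u,v)$ with a prescribed probability $\lambda(u,v)$, and waits with the remaining probability $\lambda_0(u)$. A *routine* is a fixed finite sequence of moves.

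Let $\mu$ be the law of the token, initially $\mu_v=q_v/n$, and let $\mathbf y_v$ list the values in $F_v$. A move is executed in one timeslot by

$$\mu_v^+=\lambda_0(v)\mu_v+\sum_u\lambda(u,v)\mu_u,\qquad\mathbf y_v^+=\frac{\lambda_0(v)\mu_v\mathbf y_v+\sum_u\lambda(u,v)\mu_u\mathbf P_{vu}\mathbf y_u}{\mu_v^+},\tag{4}$$

with $\mathbf y_v^+=\mathbf y_v$ if $\mu_v^+=0$. Every node can compute $\mu$, so (4) is a consensus iteration.

For the analysis, set $\mathbf x_v=\mu_v\mathbf y_v$ and $\|\mathbf x\|=\sum_v\|\mathbf x_v\|_\infty$. A routine acts linearly on $\mathbf x$. Block $(v,u)$ of its operator is

$$\mathbb E\big[\mathbf P_\omega\,\mathcal I\{\omega\text{ ends at }v\}\big],\tag{5}$$

where $\omega$ is the walk of a token started at $u$ and $\mathcal I$ is the indicator function. These operators have norm at most one.

Two operators will be used throughout.

- $\mathbf H_v$ is the operator of the *half-step at $v$*. A token at $v$ makes one step of the natural walk with probability $1/2$, and otherwise waits. A token elsewhere waits.
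- For $S\subsetneq\mathcal C$, $\mathbf X_S$ is given by (5) for the natural walk stopped as soon as it is outside $S$. This walk may be exponentially long, and the goal is to imitate it quickly.

By the strong Markov property,

$$\mathbf X_S\mathbf X_{S'}=\mathbf X_S\mathbf H_v=\mathbf X_S\qquad\text{for }S'\subseteq S,\ v\in S.\tag{6}$$

**Definition 3 ($S$-exit).** A routine is an *$S$-exit* if it never moves a token that is outside $S$, and it takes a token started at any $u\in S$ out of $S$ with certainty. The edge by which the token leaves must have the same law as for the natural walk started at $u$.

The strong Markov property also gives the following rule.

**(E)** A concatenation of half-steps at classes of $S$ and of exits of subsets of $S$ is an $S$-exit, provided that it leaves $S$ with certainty.

**Lemma 2.** For every $S\subsetneq\mathcal C$ there is an $S$-exit, called FLUSH$(S)$, with at most $N^4$ moves.

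*Proof:* See Appendix A.

The operator of FLUSH$(S)$ may be far from $\mathbf X_S$, because the token follows unnatural paths.

### C. The averaging algorithm

Fix an integer $L\ge1$, to be chosen in (10), and set

$$K=32N^6L,\qquad M=1+2N^4L.$$

For a strongly connected set $S\subsetneq\mathcal C$, define sets $S_1\subsetneq\dots\subsetneq S_\ell=S$ from the top down. Let $v_j$ minimize $\pi$ over $S_j$. Let $S_{j-1}$ be the strong component of $S_j\setminus\{v_j\}$ that has more than $|S|/2$ classes, and stop when there is none. A single class counts as strongly connected, and all ties are broken by the class numbers.

> **Algorithm 1: EXIT$(S,s)$**, for a strongly connected $S\subsetneq\mathcal C$ and a budget $s\ge0$.
>
> **(EX.1)** If $s\ge1$, run stages $j=1,\dots,\ell$. Stage $j$ runs HIT$_j$, and then repeats $K$ times the half-step at $v_j$ followed by HIT$_j$.
>
> **(EX.2)** Run FLUSH$(S)$.
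>
> **HIT$_j$** repeats $M$ times PASS$(S_j\setminus\{v_j\})$ followed by PASS$(S\setminus S_j)$. It then runs FLUSH$(S\setminus\{v_j\})$.
>
> **PASS$(A)$** calls EXIT on the strong components of $A$, in topological order. The call on $S_{j-1}$ has budget $s-1$. All other calls have budget $s$.

Every call that keeps the budget $s$ is made on at most $|S|/2$ classes. By (E) and induction on $|S|$, the routine EXIT$(S,s)$ is an $S$-exit for every $s$.

> **Algorithm 2: Averaging.**
>
> **(AV.1)** Find the classes (L.1), leaving the data unchanged. Let $v_*$ minimize $\pi$ over $\mathcal C$.
>
> **(AV.2)** Run PASS$(\mathcal C\setminus\{v_*\})$. Then repeat $K$ times the half-step at $v_*$ followed by PASS$(\mathcal C\setminus\{v_*\})$. These passes call EXIT with budget $s_0=\lfloor\sqrt{2N}\rfloor$, and all moves are executed by (4).
>
> **(AV.3)** Go down a spanning out-tree of the quotient rooted at $v_*$. Each class $v$ with parent $u$ sets $\mathbf y_v=\mathbf P_{vu}\mathbf y_u$. Keep all values fixed afterwards.

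## IV. Averaging Time of the Proposed Algorithm

**Theorem 3.** There is an absolute constant $C$ such that, for all $N\ge2$ and $0<\epsilon\le1/4$, Algorithm 2 with $L$ as in (10) is a consensus iteration satisfying

$$T(N,\epsilon)\le\big(N\log(1/\epsilon)\big)^{C\sqrt N}.$$

### A. Proof of Theorem 3

The proof has four steps. **Step 1** identifies the inputs on which all $S$-exits agree, and bounds the budget that is needed. **Step 2** shows that a stage of Algorithm 1 produces such inputs. **Step 3** deduces that EXIT$(S,s)$ is close to $\mathbf X_S$. **Step 4** treats Algorithm 2.

**Step 1.** Let $\mathcal G[S]$ be the subgraph of $\mathcal G$ induced by the nodes of the classes in $S$, and let $\kappa(S)$ be its number of weak components. For $v\in S$, a vector on $F_v$ is *$S$-flat* if it is constant on the intersection of $F_v$ with each of these components.

**Lemma 4.** Suppose that $\mathbf x_v$ is $S$-flat and that $\mathbf x_u=\mathbf 0$ for all $u\in S\setminus\{v\}$. Then the operator $\mathbf Z$ of any $S$-exit satisfies $\mathbf Z\mathbf x=\mathbf X_S\mathbf x$.

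*Proof:* Both operators fix the blocks outside $S$. Extend $\mathbf x_v$ to a function $\mathbf g$ on $\mathcal G[S]$ that is constant on weak components. Then $\mathbf P_{wu}\mathbf g_u=\mathbf g_w$ for every edge $(u,w)$ inside $S$. So if a walk $\omega$ from $v$ stays in $S$ until its last edge $(u,w)$, then $\mathbf P_\omega\mathbf x_v=\mathbf P_{wu}\mathbf g_u$. This depends only on the last edge, which has the same law under both operators. ∎

Let $S$ be strongly connected. Following in-edges backwards shows that every weak component of $\mathcal G[S]$ meets every class of $S$. This has two consequences.

- $\kappa(S)\le q_v$ for all $v\in S$.
- $\kappa(S')\ge\kappa(S)$ for every nonempty strongly connected $S'\subseteq S$. If equality holds, then $\mathcal G[S']$ and $\mathcal G[S]$ induce the same partition of $F_v$, for each $v\in S'$.

Define $\operatorname{dep}(S)$ as the largest $h$ for which there are nonempty strongly connected sets

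$$S\supseteq A_1\supsetneq\dots\supsetneq A_h\qquad\text{with}\qquad\kappa(A_1)<\dots<\kappa(A_h).$$

**Lemma 5.** Let $S'\subseteq S$ be nonempty and strongly connected. Then $1\le\operatorname{dep}(S')\le\operatorname{dep}(S)\le\sqrt{2N}$. If $\kappa(S')>\kappa(S)$, then $\operatorname{dep}(S')\le\operatorname{dep}(S)-1$.

*Proof:* A chain for $S'$ is also a chain for $S$. If $\kappa(S')>\kappa(S)$, it can be extended by putting $S$ in front. Given a chain, pick $u_t\in A_t\setminus A_{t+1}$, where $A_{h+1}=\emptyset$. These classes are distinct, and $q_{u_t}\ge\kappa(A_t)\ge t$. Hence $N\ge h(h+1)/2$. ∎

**Step 2.** The next two lemmas describe a stage whose recursive calls are exact.

**Lemma 6.** Replace every call EXIT$(A,\cdot)$ in HIT$_j$ by $\mathbf X_A$. The resulting operator is within $2^{1-L}$ of $\mathbf X_{S\setminus\{v_j\}}$ in norm.

**Lemma 7.** Let $S'\subseteq S\subseteq\mathcal C$ be strongly connected with $\kappa(S')=\kappa(S)$, and let $v$ minimize $\pi$ over $S'$. Put

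$$\mathbf R=\tfrac12\mathbf I+\tfrac12\sum_\omega p(\omega)\mathbf P_\omega,\tag{7}$$

where $\omega$ ranges over the walks inside $S$ that start at $v$ and end at their first return to $v$. Then, for every $\mathbf f$, the vector $\mathbf R^K\mathbf f$ is within $2^{-L}\|\mathbf f\|_\infty$ of an $S$-flat vector in the sup norm.

*Proofs:* See Appendix B.

**Step 3.**

**• Intuition:** The nodes do not know $\kappa$, so they cannot tell whether the reduced budget $s-1$ is enough for $S_{j-1}$. By L.5, it is enough as long as $\kappa(S_{j-1})>\kappa(S)$. The first stage with $\kappa(S_j)=\kappa(S)$ is therefore still accurate, and it makes the values flat. Later stages may be inaccurate, but by L.4 this no longer matters.

**• Error and length of EXIT:** Call $\rho=s+\lfloor\log|S|\rfloor$ the *rank* of EXIT$(S,s)$, and let $J=2N^2(K+1)M$.

**Proposition 8.** EXIT$(S,s)$ has at most $J^{\rho+1}$ moves. If $s\ge\operatorname{dep}(S)$, its operator is within $J^\rho2^{-L}$ of $\mathbf X_S$ in norm.

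*Proof:* We use induction on $\rho$. Every recursive call either lowers the budget or at least halves the set, so it has rank at most $\rho-1$.

The routine contains at most $N(K+1)$ HITs, and hence at most $J/2$ direct recursive calls. Its own half-steps and flushes take at most $J$ moves. Its length is thus at most $J$ if $s=0$, and at most $J+(J/2)J^\rho\le J^{\rho+1}$ otherwise.

Now let $s\ge\operatorname{dep}(S)\ge1$. Let $j^*$ be the least $j$ with $\kappa(S_j)=\kappa(S)$, which exists because $S_\ell=S$. Put $v=v_{j^*}$.

By L.5, every call made in stages $1,\dots,j^*$ has a budget at least equal to the depth of its set. The induction hypothesis applies to all these calls. Replace them by exact operators, and then replace each HIT$_j$ with $j\le j^*$ by $\mathbf X_{S\setminus\{v_j\}}$. All factors have norm at most one. By L.6, the total change is therefore at most

$$\tfrac J2\,J^{\rho-1}2^{-L}+N(K+1)2^{1-L}.\tag{8}$$

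The modified operator is $\mathbf Z\mathbf Y$, where $\mathbf Y$ is the idealized operator of the first $j^*$ stages and $\mathbf Z$ is the operator of the rest of the routine. By (6), $\mathbf X_S\mathbf Y=\mathbf X_S$. By (E), the rest of the routine is an $S$-exit.

Take any $\mathbf x$ with $\|\mathbf x\|\le1$. The vector $\mathbf Y\mathbf x$ vanishes on $S\setminus\{v\}$. The $(v,v)$ block of $\mathbf X_{S\setminus\{v\}}\mathbf H_v$ is the matrix (7), and a token that has left $S$ stays outside. Hence $(\mathbf Y\mathbf x)_v=\mathbf R^K\mathbf f$ for some $\mathbf f$ with $\|\mathbf f\|_\infty\le1$.

By L.7 with $S'=S_{j^*}$, the vector $\mathbf Y\mathbf x$ is within $2^{-L}$ of a vector to which L.4 applies. Therefore

$$\|\mathbf Z\mathbf Y\mathbf x-\mathbf X_S\mathbf x\|=\|(\mathbf Z-\mathbf X_S)\mathbf Y\mathbf x\|\le2^{1-L}.\tag{9}$$

The sum of (8) and (9) is at most $\frac J2(J^{\rho-1}+1)2^{-L}\le J^\rho2^{-L}$. ∎

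**Step 4.** Let $\rho_0=s_0+\lfloor\log N\rfloor$, and choose the least $L\ge1$ such that

$$J^{\rho_0+1}2^{-L}\le\epsilon.\tag{10}$$

Since $J=\mathcal O(N^{12}L^2)$ and $\rho_0=\mathcal O(\sqrt N)$, we have $L=\mathcal O(N+\log(1/\epsilon))$.

First run (AV.2) with exact calls, so that each PASS becomes $\mathbf X_{\mathcal C\setminus\{v_*\}}$. The quantity $\sum_v\mathbf 1^\top\mathbf x_v/q_v$ starts at $\bar y$, and by (2) it is preserved. At the end, the token is at $v_*$ and $\mathbf x_{v_*}=\mathbf R^K\mathbf f$, where $\|\mathbf f\|_\infty\le1$ and $\mathbf R$ is given by (7) with $S=\mathcal C$. So the entries of $\mathbf x_{v_*}$ have mean $\bar y$. Since $\kappa(\mathcal C)=1$, L.7 with $S'=\mathcal C$ shows that each entry is within $2^{1-L}$ of $\bar y$.

The actual run makes at most $J/2$ calls, each with budget $s_0$, which suffices by L.5. The initial vector has $\|\mathbf x\|\le1$. By P.8, the calls add an error of at most $\frac12J^{\rho_0+1}2^{-L}$.

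At the end $\mu_{v_*}=1$, so $\mathbf y_{v_*}=\mathbf x_{v_*}$. By (10), all values in $F_{v_*}$ are within $\epsilon$ of $\bar y$. Step (AV.3) gives every node a convex combination of these values.

The total time is at most $J^{\rho_0+2}+\mathcal O(N^4\log N)$, which is $(N\log(1/\epsilon))^{\mathcal O(\sqrt N)}$. ∎

### B. Finite rate and unknown size

**Corollary 9.**

(a) The bound of T.3 holds, with a larger $C$, if each node broadcasts only one bit per timeslot.

(b) There is a positive protocol that is given neither $N$ nor $\epsilon$ and converges to the exact average. For absolute constants $c,C'>0$ and all $k\ge n^{C'\sqrt n}$, its error is at most $\exp\big(-c(\log k/\log\log k)^2\big)$.

*Proof:* (a) Run Algorithm 2 with accuracy $\epsilon/2$, and let $T$ be the bound on its duration. Round every transmitted value to $B=\lceil\log(2T/\epsilon)\rceil$ bits, and send it in $B$ timeslots. Stochastic matrices do not expand the sup norm, so the rounding errors add up to at most $T2^{-B}\le\epsilon/2$. The weight layer is silent after (AV.1).

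(b) For $\nu=2,3,\dots$, run Algorithm 2 with $(N,\epsilon)=(\nu,2^{-\nu})$, starting from a stored copy of $y_i(0)$. Give this phase the duration $\nu^{\mathcal O(\sqrt\nu)}$ from T.3, and output the result of the last completed phase. If $\nu<n$ and the computation of a node fails, that node idles until the phase ends.

Every phase with $\nu\ge n$ has error at most $2^{-\nu}$. Phase $\nu$ ends by time $\nu^{\mathcal O(\sqrt\nu)}$. So at time $k$ the last completed phase has $\nu=\Omega((\log k/\log\log k)^2)$. ∎

## V. Lower Bounds

**Theorem 10.** Let $m\ge2$ be even, let $D\ge2$, and let $m(m+D+1)\le N$. Every positive protocol has

$$T(N,1/4)\ge\tfrac15D^{m/2}.$$

Taking $D=m$ gives $T(N,1/4)\ge N^{\Omega(\sqrt N)}$. Taking $D=2$ gives $2^{\Omega(\sqrt N)}$ on digraphs with out-degrees at most three.

**Theorem 11.** Let $m\ge4$ and $4m+2\le N$. Every conservative protocol has

$$T(N,1/4)\ge\tfrac1{20}m^m,$$

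which is $N^{\Omega(N)}$. Conversely, push-sum has $T(N,\epsilon)\le N^{N+1}\lceil\ln(1/\epsilon)\rceil$.

Each proof compares digraphs of a single size, so the lower bounds also hold if the nodes are told $n$.

Both proofs use the digraph $\mathcal B$ with nodes $a_0,\dots,a_m,h_1,\dots,h_D$, a fixed port numbering, and edges

$$a_{t-1}\to a_t,\qquad a_t\to h_b,\qquad h_b\to a_0\qquad(1\le t\le m,\ 1\le b\le D).$$

A *lift* of $\mathcal B$ has nodes $(u,x)$, where $u$ is a node of $\mathcal B$ and $x$ is the index of a *sheet*. Node $(u,x)$ has the same in- and out-degree as $u$. On the port on which $u$ hears $u'$, it hears some copy of $u'$.

Disjoint copies of $\mathcal B$ form a lift. If two edges of a lift start at copies of the same node, exchanging their tails gives another lift.

**Lemma 12.**

(a) In a lift, the weight-layer state of $(u,x)$ at time $k$ depends only on $u$ and $k$. It does not depend on $x$ or on the lift.

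(b) A weakly connected lift is strongly connected.

*Proof:* Part (a) follows by induction on $k$, as in [10], [11].

For (b), let $\phi$ be the stationary law of the simple random walk on $\mathcal B$. Give every edge leaving a copy of $u$ the weight $\phi_u/d_u^+$. These positive weights balance the lift, so every edge lies on a directed cycle. ∎

### A. Proof of Theorem 10

**Step 1: the lock.** Take $m$ copies of $\mathcal B$, as sheets $0,\dots,m-1$, and a key $\sigma\in\{1,\dots,D\}^{m-1}$. For each $t=1,\dots,m-1$, exchange the tails of the edges

$$(a_t,t)\to(a_{t+1},t)\qquad\text{and}\qquad(a_t,t-1)\to(h_{\sigma_t},t-1).$$

Call the resulting lift $\mathcal G_\sigma$. In each sheet, every $a_t$ with $t\ge1$ keeps an edge to some $h_b$, and every $h_b$ keeps its edge to $a_0$. Consecutive sheets are joined. By L.12(b), $\mathcal G_\sigma$ is strongly connected.

A backward walk from $a_0$ in $\mathcal B$ is a sequence of *laps*, the last of which may be incomplete. Lap $(t,b)$ is

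$$a_0,\ h_b,\ a_t,\ a_{t-1},\ \dots,\ a_0.$$

The walk has a unique lift to $\mathcal G_\sigma$ that starts at $(a_0,0)$. The lifted walk changes sheet in only two ways. It rises from sheet $t-1$ to sheet $t$ on the step from $h_{\sigma_t}$ to $a_t$. It drops from sheet $t\ge1$ to sheet $t-1$ on the step from $a_{t+1}$ to $a_t$.

Consequently, a lap $(t,b)$ begun in sheet $x$ ends:

- in sheet $x$, if $t\le x$;
- in sheet $x+1$, if $t=x+1\le m-1$ and $b=\sigma_t$;
- in sheet $0$ otherwise, by successive drops.

**Step 2: short walks rarely open the lock.** Fix a backward walk $\omega$ of length at most $k$, and draw $\sigma$ uniformly at random.

Suppose that the lift of $\omega$ reaches sheet $m/2$. Among the laps begun before this first happens, consider the last one that begins in sheet $0$. From that lap on, the walk climbs to sheet $m/2$ without dropping. So, for each $t\le m/2$, the first lap from there on whose first index is at least $t$ must be $(t,\sigma_t)$.

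Thus $\omega$ and the position of that lap determine $\sigma_1,\dots,\sigma_{m/2}$. There are at most $k$ positions, and hence

$$\mathbb P\big(\text{the lift of }\omega\text{ ends in a sheet}\ge m/2\big)\le kD^{-m/2}.\tag{11}$$

**Step 3: conclusion.** Expand (3) along walks. The output of $(a_0,0)$ at time $k$ is

$$\sum_\omega g(\omega)\,y_{\operatorname{end}_\sigma(\omega)}(0).$$

Here $\omega$ ranges over the backward walks from $a_0$ of length at most $k$, and $\operatorname{end}_\sigma(\omega)$ is the endpoint of the lifted walk. By L.12(a), the coefficients $g(\omega)$ do not depend on $\sigma$. Put $\Gamma=\sum_\omega|g(\omega)|$.

Suppose that the protocol has accuracy $1/4$ at time $k$. Give the value $1$ to the sheets $x\ge m/2$ and the value $0$ to the others. Then $\bar y=1/2$, so the output is at least $1/4$ for every $\sigma$. Averaging over $\sigma$ and using (11) gives

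$$\Gamma\,k\,D^{-m/2}\ge1/4.\tag{12}$$

For a positive protocol, $\Gamma$ is the output on the all-ones input, so $\Gamma\le5/4$. The claim follows. ∎

Inequality (12) does not use positivity. A linear protocol with signed coefficients can therefore run in polynomial time only if $\Gamma\ge N^{\Omega(\sqrt N)}$.

### B. Proof of Theorem 11

Take $D=m$ and consider lifts with two sheets, so that $n=4m+2$. Each lift below is obtained from two copies of $\mathcal B$ by one exchange. Each sheet then loses a single edge, which lay on a cycle, so L.12(b) applies. By L.12(a), the weight of an edge at time $k$ depends only on the edge of $\mathcal B$ that it copies.

**Step 1: all out-edges of a node have equal weights.** Let $e\ne e'$ be edges of $\mathcal B$ leaving $u$. Exchange the tails of $e'$ in sheet $0$ and of $e$ in sheet $1$. Now $(u,0)$ is the tail of both copies of $e$, and $(u,1)$ is the tail of both copies of $e'$.

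The columns of $\mathbf W(k)$ for these two nodes both sum to one, and their other entries agree. So $e$ and $e'$ have the same weight at every time.

**Step 2: little mass crosses between the sheets.** Now use the lift in which the tails of the two copies of $a_m\to h_1$ are exchanged. Let $\mathbf z$ be the trajectory for the all-ones input. By symmetry, each sheet always holds mass $n/2$.

Let $f_t$ be the total mass sent before time $k$ along the two copies of one out-edge of $a_t$. By Step 1, it does not matter which out-edge is chosen. We have $f_0\le kn$.

For $t\ge1$, the copies of $a_t$ start with mass $2$, receive $f_{t-1}$, and send at least $mf_t$. Their mass stays nonnegative, so $f_t\le(2+f_{t-1})/m$. Hence

$$f_m\le kn\,m^{-m}+\frac2{m-1}\le kn\,m^{-m}+\frac n{20}.\tag{13}$$

Let $\mathbf z'$ be the trajectory for the input equal to $1$ on sheet $1$ and to $0$ on sheet $0$. Then $\mathbf 0\le\mathbf z'\le\mathbf z$, so the mass of $\mathbf z'(k)$ in sheet $0$ is at most $f_m$.

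Accuracy $1/4$ at time $k$ requires $c_i(k)z_i'(k)\ge1/4$ and $c_i(k)z_i(k)\le5/4$. Hence $z_i'(k)\ge z_i(k)/5$. Summing over sheet $0$ gives $f_m\ge n/10$, and (13) yields $k\ge m^m/20$.

**Step 3: push-sum.** Here $W_{ij}=1/(d_j^++1)$ for $j\in\mathcal N_i^-\cup\{i\}$, and $y_i=z_i/\psi_i$ with $\boldsymbol\psi(k)=\mathbf W^k\mathbf 1$.

Every entry of $\mathbf W^n$ is at least $n^{-n}$. So the row-stochastic matrix that maps $\mathbf y(k)$ to $\mathbf y(k+n)$ has $(i,j)$ entry at least $n^{-n}\psi_j(k)/n$. These lower bounds sum to $n^{-n}$ over $j$.

Thus $\max_iy_i-\min_iy_i$ shrinks by the factor $1-n^{-n}$ every $n$ timeslots. Since $\bar y$ is always a convex combination of the $y_i$, the bound follows. ∎

## VI. Conclusions

When anonymous nodes tune nonnegative weights by broadcast, without reading the data, the optimal worst-case averaging time is $N^{\Theta(\sqrt N)}$. One scalar state per node attains it, and neither more memory nor a higher data rate improves its order. Conserving the sum in a scalar recursion, as weight-balancing does, raises the time to $N^{\Theta(N)}$.

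Algorithm 2 is meant to settle the worst-case order, and its constants are too large for practical use. We leave open the constant in the exponent, and whether very large signed coefficients allow polynomial time.

## Appendix A: Construction of the Routines

### I. Proof of Lemma 1

All nodes start with the same color and perform $N$ rounds of color refinement. In a round, each node broadcasts its color. It then forms a record containing its color, its out-degree, and its number of in-neighbors of each color. The set of distinct records is flooded for $N$ steps. The new color of a node is the lexicographic rank of its record.

Each round refines the partition. If a round splits no class, the partition is equitable and never changes again. At most $n-1$ rounds can split a class, so the last round splits none. Its records list all the $d_u$ and $r_{vu}$.

There are $\mathcal O(N^2)$ steps, and each message can be padded to a common length of $\mathcal O(N^2\log N)$ bits.

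Finally, $(q_v)$ is a positive left fixed vector of the irreducible matrix $(r_{vu}/d_u)_{v,u}$. By the Perron–Frobenius theorem it is unique up to scale, which determines $q_u/n$. ∎

### II. Proof of Lemma 2

Write $S=\{u_1,u_2,\dots\}$ and $U_t=\{u_1,\dots,u_t\}$. The routine has $|S|$ phases, and before phase $t$ the token is outside $U_{t-1}$.

Let $e_1,e_2,\dots$ be the edges by which the natural walk from $u_t$ can first leave $U_t$, and let $\beta_1,\beta_2,\ldots>0$ be their probabilities. For each $e_a$, fix a simple path inside $U_t$ from $u_t$ to the tail of $e_a$.

Phase $t$ handles these edges one after another. For $e_a$, a token at $u_t$ departs with probability $\beta_a/\sum_{b\ge a}\beta_b$, follows the chosen path, and crosses $e_a$. Apart from $u_t$, the path lies in $U_{t-1}$, where no waiting token can be. So each move depends only on the time and on the position of the token.

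A token at $u_t$ thus leaves $U_t$ by an edge with the natural law. By the strong Markov property, the whole routine is an $S$-exit. It has at most $N\cdot N^2\cdot N$ moves. ∎

## Appendix B: Auxiliary Results for Theorem 3

**Lemma 13.** Consider a finite irreducible Markov chain with transition matrix $P$ and stationary law $\tilde\pi$. Suppose that the states $i\ne i'$ are joined, ignoring directions, by a path of at most $N$ transitions $(a,b)$, each with $\tilde\pi_aP(a,b)\ge\varphi$. Then, starting from $i$, the expected number of visits to a set $A$ before hitting $i'$ is at most $N\tilde\pi(A)/\varphi$.

*Proof:* By Kac's formula, the mean time between consecutive uses of the transition $(a,b)$ is $1/(\tilde\pi_aP(a,b))$. During that time the chain goes from $b$ to $a$ and back to $b$. So the mean commute time between $a$ and $b$ is at most $1/\varphi$. Commute times satisfy the triangle inequality, so the one between $i$ and $i'$ is at most $N/\varphi$.

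If a stopping time has finite mean and brings the chain back to its starting state, then the expected number of visits to $A$ before it equals $\tilde\pi(A)$ times its mean [19, Ch. 2]. Applying this to the commute gives the claim. ∎

### I. Proof of Lemma 6

Call a class $u$ *light* if $\pi_u\le\pi_{v_j}$. We first show that a walk in $S$ that leaves $S_j$ and returns to it visits a light class.

Let $t>j$ be the least index such that the walk lies in $S_t$. Its endpoints lie in $S_{t-1}$, which is a strong component of $S_t\setminus\{v_t\}$. If the walk avoided $v_t$, it would lie in $S_{t-1}$, a contradiction. So it visits $v_t$, which is light because $v_j\in S_t$.

The light classes have total stationary mass at most $N\pi_{v_j}$. Every edge $(a,b)$ inside $S_j$ has $\pi_ap(a,b)\ge\pi_{v_j}N^{-2}$. By L.13, the natural walk started in $S_j\setminus\{v_j\}$ makes at most $N^4$ light visits on average before it hits $v_j$.

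With exact calls, PASS$(A)$ has operator $\mathbf X_A$. So the $M$ repetitions in HIT$_j$ follow the natural walk, and their operator is

$$\mathbf Y=\big(\mathbf X_{S\setminus S_j}\mathbf X_{S_j\setminus\{v_j\}}\big)^M.$$

Call the token *active* while it is in $S\setminus\{v_j\}$. After any repetition, an active token is in $S_j\setminus\{v_j\}$. If it is still active after the next repetition, then it has left $S_j$ and returned, so it has made a light visit.

By Markov's inequality, it stays active for $2N^4$ further repetitions with probability at most $1/2$. It is therefore active after $M$ repetitions with probability at most $2^{-L}$.

Let $\mathbf F$ be the operator of FLUSH$(S\setminus\{v_j\})$, and let $\mathbf X=\mathbf X_{S\setminus\{v_j\}}$. By (6), $\mathbf F\mathbf Y-\mathbf X=(\mathbf F-\mathbf X)\mathbf Y$. The difference $\mathbf F-\mathbf X$ has norm at most $2$ and vanishes on the blocks outside $S\setminus\{v_j\}$. By (5), $\|\mathbf F\mathbf Y-\mathbf X\|\le2^{1-L}$. ∎

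### II. Proof of Lemma 7

**Step 1: hitting times.** Define an irreducible Markov chain on $\mathcal V$ that jumps from $i\in F_w$ to each in-neighbor $j\in F_u$ with probability

$$\frac{\pi_up(u,w)}{\pi_wr_{wu}}.$$

Put $\tilde\pi_i=\pi_w/q_w$ for $i\in F_w$. By (1), the flow of $\tilde\pi$ through this transition is $\pi_u/(q_ud_u)$. Summing over the $d_u$ out-neighbors of $j$ shows that $\tilde\pi$ is stationary.

Watch this chain only when it is in $F_v$. The ratios of $\pi$ cancel along closed walks, so the watched chain has transition matrix

$$\mathbf Q=\sum_\omega p(\omega)\mathbf P_\omega,$$

where the sum is over *all* first-return walks at $v$.

Call the intersection of $F_v$ with a weak component of $\mathcal G[S]$ a *cell*. Since $\kappa(S')=\kappa(S)$, two nodes $i,i'$ of a cell are joined by a path in $\mathcal G[S']$, ignoring directions. Every edge of that path has flow at least $\pi_vN^{-2}$, and $\tilde\pi(F_v)=\pi_v$.

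By L.13, the mean hitting time from $i$ to $i'$ is at most $N^3$ under $\mathbf Q$. It is thus at most $2N^3$ under $\bar{\mathbf R}=(\mathbf I+\mathbf Q)/2$. Optional stopping then gives, for every vector $\mathbf g$,

$$|g_i-g_{i'}|\le2N^3\,\|(\bar{\mathbf R}-\mathbf I)\mathbf g\|_\infty.\tag{14}$$

**Step 2: mixing of $\bar{\mathbf R}$.** The binomial expansion gives

$$\|(\bar{\mathbf R}-\mathbf I)\bar{\mathbf R}^t\|_\infty\le2^{-t-1}\sum_a\left|\binom t{a-1}-\binom ta\right|=2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}.$$

Take $t=16N^6$, and let $\delta(\mathbf f)$ be the sup-norm distance from $\mathbf f$ to the $S$-flat vectors. If $\|\mathbf f\|_\infty\le1$, then by (14) the vector $\bar{\mathbf R}^t\mathbf f$ varies by at most $1/2$ on each cell. Hence $\delta(\bar{\mathbf R}^t\mathbf f)\le1/4$.

**Step 3: mixing of $\mathbf R$.** We have $\mathbf 0\le\mathbf R\le\bar{\mathbf R}$ entrywise, and all rows of $\mathbf R$ have the same sum $\theta\le1$. So $\|\mathbf R^t\|_\infty=\theta^t$ and $\|\bar{\mathbf R}^t-\mathbf R^t\|_\infty=1-\theta^t$. For $\|\mathbf f\|_\infty\le1$, it follows that

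$$\delta(\mathbf R^t\mathbf f)\le\min\left\{\theta^t,\ \tfrac14+1-\theta^t\right\}\le\tfrac58.$$

The walks in (7) stay inside $S$, so $\mathbf R$ has no entries between different cells. Having constant row sums, it maps $S$-flat vectors to $S$-flat vectors. Subtracting a nearest flat vector from $\mathbf f$ therefore gives $\delta(\mathbf R^t\mathbf f)\le\frac58\delta(\mathbf f)$ for every $\mathbf f$.

Since $K=2Lt$ and $(5/8)^2<1/2$, we obtain $\delta(\mathbf R^K\mathbf f)\le2^{-L}\|\mathbf f\|_\infty$. ∎
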